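# Smoothing Instead of Penalizing: A Short Proof of the First-Order Complexity of Linearly Constrained Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the complexity bound of Phan and Wang for stochastic bilevel optimization with linear lower-level constraints. The bound says that, for a fixed radius $\delta$, a $(\delta,\epsilon)$-Goldstein stationary point can be found with $\tilde O(\delta^{-1}\epsilon^{-5})$ stochastic gradients. We keep their outer loop and replace their penalty oracle by one random term of a telescoping sum along a run of projected SGD. The proof uses no multipliers, active sets, constraint qualification or regret bound. It gives $\tilde O(n^2\delta^{-3}\epsilon^{-3})$ in upper-level dimension $n$. This implies the stated bound once $\epsilon=O(\delta/n)$, and it improves the exponent of $\epsilon$ by two. Some such threshold is necessary: two examples show that no algorithm attains $\tilde O(\delta^{-1}\epsilon^{-5})$ uniformly in $\delta$, or uniformly in $n$.

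## 1 Introduction

Hyperparameter selection, meta-learning and other hierarchical problems ask for a decision whose cost depends on the solution of a second problem:

$$\min_x\ F(x):=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\operatorname*{arg\,min}_{y\in S(x)}g(x,y).\tag{1}$$

Phan and Wang [2025] study the case where $S(x)$ is a polyhedron and only noisy gradients of $f$ and $g$ are available. Their main result has two parts. Their Theorem 5.1 shows that a clipped iteration converges when given an inexact gradient oracle. Their Theorem 5.2 concludes that

$$\tilde O\!\left(\frac{(F(x_0)-\inf F)\,\sigma^2}{\delta\,\epsilon^5}\right)\tag{2}$$

stochastic first-order oracle (SFO) calls suffice for $(\delta,\epsilon)$-Goldstein stationarity. Their Section 2 specifies that $\delta$ is held fixed as $\epsilon$ decreases.

Their argument approximates $\nabla F$ pointwise. This requires approximate multipliers, two penalty scales, a smoothed test for active constraints, and a sensitivity theorem imported from Kornowski et al. [2024]. Goldstein stationarity, however, only concerns averages of $\nabla F$. The average over a ball is determined by the values of $F$ on its boundary, and an error in $y$ changes those values by at most a constant times that error. No sensitivity analysis is needed.

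The contributions are as follows.

- **An Elementary Oracle.** One run of projected SGD and one stochastic gradient of $f$ estimate the averaged hypergradient. The second moment and the expected cost grow only logarithmically as the bias decreases (Theorem 4.1).
- **Convergence Guarantees.** We prove the convergence theorem for the clipped iteration by summing the vectors that clipping removes (Theorem 5.1). We then prove (2), with an absolute constant, for every $\delta$ and all $\epsilon$ below an explicit threshold (Theorem 5.2).
- **Limits of the Statement.** Read as a bound uniform in $\delta$ or in $n$, (2) is false for every algorithm (Theorem 6.1).

We prove (2) for a different inner oracle from that of Phan and Wang. Theirs cannot be run within this budget (Remark 4.1).

## 2 Related Work

**Penalty Methods.** Fully first-order bilevel methods were developed by Liu et al. [2022] and Kwon et al. [2023]. For smooth stochastic problems, Gu et al. [2026] show that making $\|\nabla F\|\le\epsilon$ takes $\Omega(\epsilon^{-6})$ calls. That criterion corresponds to $\delta\approx\epsilon$, where our bound has the same exponent.

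**Bilevel Optimization with Linear Constraints.** The closest method to ours is Algorithm 2 of Kornowski et al. [2024]. It combines spherical smoothing of $F$ with the clipped iteration, and it uses $\tilde O(n\delta^{-1}\epsilon^{-3})$ exact values and gradients. We follow that design. Cui et al. [2021] smooth the implicit objective of a problem with a stochastic lower level. They solve the lower level accurately at each query, which takes $O(\epsilon^{-6})$ samples for a residual of norm $\epsilon$ at fixed radius and dimension. Hong and Grigas [2026] treat a barrier surrogate with exact lower-level gradients. We know of no later proof of (2).

**Nonsmooth Nonconvex Optimization.** Zhang et al. [2020] gave finite-time rates for the stationarity notion of Goldstein [1977]. The clipped iteration is due to Cutkosky et al. [2023], who analyze it through online regret. Our proof rearranges theirs so that no comparator appears. Both papers estimate a difference of values by a gradient at a random point of a segment, as we do. The facts about smoothing in Lemma 3.1 come from Flaxman et al. [2005], Lin et al. [2022] and Kornowski and Shamir [2024].

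**Multilevel Monte Carlo.** We use the randomized telescoping of Blanchet and Glynn [2015]. Asi et al. [2021] applied it to SGD for strongly convex problems, and Lemmas 4.2 and 4.3 adapt their calculation. Hu et al. [2023] used it in smooth contextual bilevel optimization. What we add is the combination of these tools for (1), together with the examples of Section 6.

## 3 Problem Formulation and Smoothing-Based Approximation

We consider (1) with $x\in\mathbb R^n$ and

$$S(x)=\{y\in\mathbb R^m:\mathbf Ax-\mathbf By-\mathbf b\le\mathbf 0\}\neq\emptyset .$$

The variable $x$ is unconstrained, as in the algorithm and convergence theorem of Phan and Wang. Let $\Pi_x$ be the Euclidean projection onto $S(x)$. It is a quadratic program in the known data $\mathbf A,\mathbf B,\mathbf b$ and costs no SFO calls. Fix $x_0$ and a positive number $\Phi\ge F(x_0)-\inf F$.

### 3.1 Assumptions

**Assumption 3.1 (Objectives).** The functions $f$ and $g$ are continuously differentiable, $f$ is $L_f$-Lipschitz, and $g(x,\cdot)$ is $\mu_g$-strongly convex. Moreover $\|\nabla_yg(x,y)\|\le L_g$ for $y\in S(x)$.

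**Assumption 3.2 (Solution Map).** The map $y^*$ is $L_y$-Lipschitz.

**Assumption 3.3 (Stochastic Oracles).** An SFO call uses a fresh sample and returns an unbiased estimate $\nabla\tilde f$ of $\nabla f$, or $\nabla\tilde g$ of $\nabla g$, with variance at most $\sigma^2$.

Hence $F$ is Lipschitz with constant $L_F:=L_f(1+L_y)$.

*Note.* Phan and Wang assume all of this. They also assume Lipschitz gradients and linear independence of the active constraints (LICQ). We impose their bound on the gradient of $g$ only at feasible points, since no strongly convex function satisfies it on all of $\mathbb R^m$. Remark 5.2 removes that bound when $\nabla g$ is Lipschitz.

### 3.2 Goldstein Stationarity

**Definition 3.1 (Goldstein Stationarity).** Let $\partial F$ be the Clarke subdifferential. The Goldstein subdifferential is the compact convex set
$$\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial F(z).$$
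A point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.

If $v\ne0$ is the least-norm element of $\partial_\delta F(x_0)$, then $F(x_0-\delta v/\|v\|)\le F(x_0)-\delta\|v\|$ [Goldstein, 1977]. So $x_0$ is already stationary unless $\epsilon\le\min\{L_F,\Phi/\delta\}$, and we consider only that range.

For $\rho>0$, let $F_\rho(z)$ be the average of $F$ over the ball of radius $\rho$ about $z$.

**Lemma 3.1 (Smoothing).** The function $F_\rho$ is $C^1$ and $L_F$-Lipschitz, and $F_\rho(x_0)-\inf F_\rho\le\Phi+L_F\rho$. For $u$ uniform on the unit sphere and any $r>0$,
$$\nabla F_\rho(z)=\frac n\rho\,\mathbb E[F(z+\rho u)\,u],\qquad \partial_rF_\rho(z)\subseteq\partial_{r+\rho}F(z).$$

Proofs that are omitted or only sketched in the text are given in full in the Appendix.

## 4 Error Analysis for the Smoothed Hypergradient

We bound the error of the lower-level iterates (Lemma 4.1) and deduce the bias and second moment of the oracle (Lemmas 4.2 and 4.3). Theorem 4.1 adds its cost. Put

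$$R=\frac{\sqrt{L_g^2+\sigma^2}}{\mu_g},\qquad W=\frac n\rho\sqrt{L_f^2+\sigma^2}\,\bigl(3R+(1+L_y)\rho\bigr).\tag{3}$$

Note that $W\ge L_F$.

### 4.1 Stochastic Implementation

The oracle looks at SGD at the times $1,2,4,\dots,2^J$ and estimates one randomly chosen increment of $f$ along this sequence.

> **Algorithm 1: Telescoping Hypergradient Oracle**
>
> **Input:** point $z$, radius $\rho$, depth $J$.
>
> 1. Draw independently $u$ uniform on the unit sphere, $\tau$ uniform on $[0,1]$, and a level $j\in\{0,\dots,J\}$ with probability $p_j=2^{-j}/Z$. Here $Z=\sum_{i=0}^J2^{-i}\in[1,2]$.
> 2. Set $x=z+\rho u$ and $y_1=\Pi_x(0)$. For $1\le t<2^j$, set
> $$y_{t+1}=\Pi_x\Bigl(y_t-\frac{\nabla_y\tilde g(x,y_t)}{\mu_g(t+1)}\Bigr).$$
> 3. Write $w_{-1}=(z,\Pi_z(0))$. For $i\ge0$, write $w_i=(x,y_{2^i})$ and $d_i=w_i-w_{i-1}$.
>
> **Output:** $\displaystyle \hat v(z)=\frac{n}{\rho\,p_j}\,\bigl\langle\nabla\tilde f(w_{j-1}+\tau d_j),\,d_j\bigr\rangle\,u.$

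In the analysis we let the recursion run to time $2^J$. Then all the $w_i$ are defined, and they are independent of $j$ and $\tau$. The first lemma is the classical SGD estimate [Nemirovski et al., 2009].

**Lemma 4.1 (Solution Error).** For every $x$ and $t\ge1$, the iterates of step 2 satisfy $\mathbb E\|y_t-y^*(x)\|^2\le R^2/t$.

**Remark 4.1 (Inner Loop Complexity).** The rate $1/t$ cannot be improved. For $\tilde g=\frac12(y-\zeta)^2$ on an interval with $\zeta$ Gaussian, finding $y^*$ is estimating a Gaussian mean. The oracle of Phan and Wang requires $y^*$ to accuracy $O(\epsilon^3)$, so one call can cost $\Omega(\epsilon^{-6})$ samples. Their Lemma 4.5 assigns this step a logarithmic cost by invoking linear convergence, which does not hold under Assumption 3.3.

### 4.2 Bias Analysis

**Lemma 4.2 (Bias Bound).** $\|\mathbb E\hat v(z)-\nabla F_\rho(z)\|\le W2^{-J/2}$.

*Proof sketch.* The increments sum to $f(w_J)-f(w_{-1})$. The first term is close to $F(z+\rho u)$. The second does not depend on $u$ and averages out.

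### 4.3 Variance Analysis

**Lemma 4.3 (Second Moment Bound).** $\mathbb E\|\hat v(z)\|^2\le2(J+1)W^2$.

*Proof sketch.* Lemma 4.1 gives $\mathbb E\|d_i\|^2=O(2^{-i})$, which cancels the weight $1/p_i$.

### 4.4 Combined Error Bounds

**Theorem 4.1 (Accuracy and Cost of the Oracle).** Let $0<\beta\le W$ and $J=\lceil2\log_2(W/\beta)\rceil$. Algorithm 1 estimates $\nabla F_\rho(z)$ with bias at most $\beta$ and second moment at most $2(J+1)W^2$. It makes $2^j$ SFO calls, and $\mathbb E\,2^j\le J+1$.

*Proof.* Apply Lemmas 4.2 and 4.3. There are $2^j-1$ calls for $g$ and one for $f$, and $\sum_jp_j2^j=(J+1)/Z$. ∎

## 5 Stochastic Bilevel Algorithm and Convergence Analysis

The outer loop is the one used by Phan and Wang.

> **Algorithm 2: Clipped Iteration**
>
> **Input:** $x_0$, clipping radius $D$, step size $\eta$, integers $M$ and $K$, an oracle $\hat v$.
>
> 1. Set $\Delta_1=0$ and $T=KM$.
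> 2. For $t=1,\dots,T$, draw $s_t$ uniform on $[0,1]$ and set
> $$x_t=x_{t-1}+\Delta_t,\quad z_t=x_{t-1}+s_t\Delta_t,\quad v_t=\hat v(z_t),\quad\Delta_{t+1}=\operatorname{clip}_D(\Delta_t-\eta v_t).$$
> Here $\operatorname{clip}_D$ is the projection onto the ball of radius $D$ about $0$.
> 3. Split $\{1,\dots,T\}$ into $K$ consecutive blocks of length $M$, and pick a block $I$ uniformly.
>
> **Output:** $x_{\rm out}=\frac1M\sum_{t\in I}z_t$.

### 5.1 Convergence to Goldstein Stationarity

**Theorem 5.1 (Convergence with an Inexact Oracle).** Let $H:\mathbb R^n\to\mathbb R$ be Lipschitz with $H(x_0)-\inf H\le\Phi_H$. Suppose that almost surely each $\nabla H(z_t)$ exists and that, conditionally on $z_t$ and the past,
$$\|\mathbb Ev_t-\nabla H(z_t)\|\le\beta,\qquad\mathbb E\|v_t\|^2\le G^2 .$$
For $r>0$ and $0<\epsilon\le\min\{G,\Phi_H/r\}$, take
$$M=\Bigl\lceil\frac{49G^2}{\epsilon^2}\Bigr\rceil,\qquad K=\Bigl\lceil\frac{2\Phi_H}{r\epsilon}\Bigr\rceil,\qquad D=\frac rM,\qquad\eta=\frac D{G\sqrt M}.$$
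Then $T=O(\Phi_HG^2/(r\epsilon^3))$ and $\mathbb E\operatorname{dist}(0,\partial_rH(x_{\rm out}))\le\epsilon+2\beta$.

*Proof sketch.* Since $\Delta_t$ stays bounded, the sum of the gradients in a block can be large only if clipping removes a large amount. The total amount removed is controlled by the decrease of $H$.

**Remark 5.1 (The Original Convergence Theorem).** Theorem 5.1 of Phan and Wang is the case $H=F$, $r=\delta$, $\beta=C_{\rm bias}\alpha$ and $G^2=(L_F+\beta)^2+\sigma^2/N_g$. Their batch size $N_g=\Theta(\sigma^2/\alpha^2)$ gives $G=\Theta(L_F)$ whenever their conclusion is nontrivial. We recover their parameters $D=\Theta(\delta\epsilon^2/L_F^2)$ and $\eta=\Theta(\delta\epsilon^3/L_F^4)$, their iteration count, and their accuracy $\epsilon+O(\alpha)$.

Combining the two algorithms gives the main result.

**Theorem 5.2 (Complexity of Stochastic Constrained Bilevel Optimization).** Let Assumptions 3.1–3.3 hold. Let $\delta>0$ and $0<\epsilon\le\min\{L_F,\Phi/\delta\}$. Define $W$ by (3) with $\rho=\min\{\delta/2,\Phi/L_F\}$. There is an algorithm whose output satisfies $\mathbb E\operatorname{dist}(0,\partial_\delta F(x_{\rm out}))\le\epsilon$ and which always makes at most
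$$N=O\!\left(\frac{\Phi\,W^2}{\delta\,\epsilon^3}\,\log^2\frac{8W}\epsilon\right)$$
SFO calls. The implied constant is absolute, and $W$ does not depend on $\epsilon$. In particular, for all $\epsilon\le\sigma/W$,
$$N=\tilde O\!\left(\frac{\Phi\,\sigma^2}{\delta\,\epsilon^5}\right).$$

*Proof.* Use the oracle of Theorem 4.1 with $\beta=\epsilon/8$. Apply Theorem 5.1 to $H=F_\rho$ with $r=\delta/2$, $\Phi_H=2\Phi$, $G^2=2(J+1)W^2$ and accuracy $\epsilon/4$. By Lemma 3.1,
$$\mathbb E\operatorname{dist}(0,\partial_\delta F(x_{\rm out}))\le\epsilon/2,\qquad T=O\bigl(\Phi W^2(J+1)/(\delta\epsilon^3)\bigr).$$
The expected number of calls is at most $T(J+1)$.

The number of calls depends only on the $T$ levels, which can be drawn in advance. Redraw them until that number is at most $2T(J+1)$. By Markov's inequality, this conditions on an event of probability at least $1/2$. The expected distance therefore at most doubles. ∎

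With the other problem constants fixed and $\delta\le1$, we have $W=\Theta(n/\delta)$. So for all $\epsilon$,
$$N=\tilde O(n^2\delta^{-3}\epsilon^{-3})\le\tilde O(\delta^{-1}\epsilon^{-5}+n^5\delta^{-6}).$$
The inequality follows by treating $\epsilon\le\delta/n$ and $\epsilon>\delta/n$ separately.

**Remark 5.2 (Unbounded Lower-Level Gradients).** If $\nabla g$ is $C_g$-Lipschitz, the bound $L_g$ can be dropped. Take $R=2\sqrt{C_g^2+\sigma^2}/\mu_g$, shift the step sizes, and add a warm-up of logarithmic length to each oracle call. The $\tilde O$ bounds then hold for unbounded polyhedra as well.

## 6 Hard Instances

This section is not used in the proof of Theorem 5.2. It shows that the threshold on $\epsilon$ must depend on both $\delta$ and $n$.

### 6.1 Problem Setup

Let $\omega(x)=\sqrt{1+\|x\|^2}$ and $\phi(x)=\nabla\omega(x)=x/\omega(x)$. Fix a smooth, compactly supported $\psi:\mathbb R\to\mathbb R$ with $\psi(t)=t$ on $[-1,1]$. Fix $c\in(0,\frac12]$ with $c\|\psi''\|_\infty\le\frac12$. In both families below, $y$ is a scalar, $x_0=0$, the gradient of $f$ is exact, and $\theta$ is unknown to the algorithm.

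**A hidden kink.** Let $n=1$, $S(x)=[0,1]$ and $\theta\in\{0,-3\delta\}$. With $\zeta\sim\mathcal N(\phi(\theta),1)$, set
$$f=\omega(x-1)+\frac{24}c\,y,\qquad\tilde g=\tfrac12y^2-c\,\phi(x)\psi(y)+c\,\zeta y.\tag{4}$$

**A hidden direction.** Let $S(x)=[-1,1]$, $\theta\in\{\pm n^{-1/2}\}^n$ and $s(x)=\langle\theta,\phi(x)\rangle$. Put $Q(s,y)=s^2\psi(y/s)$, with $Q(0,y)=0$. Put $a=2\sqrt{(\ln n)/n}$ and $P(s,y)=\psi'(s/a)\,Q(s,y)$. With $n$ large and $\zeta\sim\text{Bernoulli}(a^2)$, set
$$f=\omega(x)+y,\qquad\tilde g=\tfrac12y^2-c\,Q(s(x),y)+c\,(1-\zeta/a^2)\,P(s(x),y).\tag{5}$$

The first family is a standard two-point testing problem. The second hides information behind a rare event, a device we take from Arjevani et al. [2023].

### 6.2 Results and Analysis

**Theorem 6.1 (No Uniform Bound).** Both families satisfy Assumptions 3.1–3.3 and LICQ. Their objectives have globally Lipschitz gradients, and $\nabla g$ is bounded at feasible points. All the constants involved, including $\Phi$, are absolute. For any randomized algorithm making at most $N$ SFO calls, the following hold.

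1. If $\delta\le1/3$ and $N\le1/(9\delta^2)$, then some instance (4) has $\mathbb E\operatorname{dist}(0,\partial_\delta F(x_{\rm out}))>1/6$.
2. There are absolute constants $\delta_0,\epsilon_0,n_0>0$ such that, if $n\ge n_0$ and $N\le n/(16\ln n)$, then some instance (5) has $\mathbb E\operatorname{dist}(0,\partial_{\delta_0}F(x_{\rm out}))>\epsilon_0$.

A version of (2) uniform in $\delta$ would give $\tilde O(1/\delta)$ calls at $\epsilon=1/6$, contradicting part 1. A version uniform in $n$ would contradict part 2, even at fixed $\delta$.

## 7 Conclusion and Future Work

The bound (2) at fixed radius follows from the $1/t$ rate of SGD, a telescoping sum, and one inequality for clipping. The same argument lowers the exponent of $1/\epsilon$ from five to three. The optimal joint dependence on $n$, $\delta$ and $\epsilon$ remains open. Our second example has no Lipschitz Hessian, so it leaves open whether more regularity permits a dimension-free rate.

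## A Appendix

### A.1 Proofs for the Main Theorem

**Proof of Lemma 3.1 (Smoothing).** Averaging preserves the Lipschitz constant and gives $\inf F\le F_\rho\le F+L_F\rho$. The gradient of $F_\rho$ is the ball average of $\nabla F$, which is bounded and defined almost everywhere. This average is continuous in $z$. It lies in the compact convex set $\partial_\rho F(z)$, which gives the inclusion. The divergence theorem turns the ball average into the stated sphere average, since the ratio of surface area to volume is $n/\rho$. ∎

**Proof of Lemma 4.1 (Solution Error).** Write $y^*=y^*(x)$ and $e_t=\mathbb E\|y_t-y^*\|^2$. Strong convexity and the optimality of $y^*$ give
$$\langle\nabla_yg(x,y),y-y^*\rangle\ge\mu_g\|y-y^*\|^2\qquad\text{for }y\in S(x).$$
In particular $e_1\le(L_g/\mu_g)^2\le R^2$. The projection is nonexpansive and fixes $y^*$. Expanding the square and using induction,
$$e_{t+1}\le\Bigl(1-\frac2{t+1}\Bigr)e_t+\frac{R^2}{(t+1)^2}\le\frac{R^2}{t+1}\Bigl(\frac{t-1}t+\frac1{t+1}\Bigr)\le\frac{R^2}{t+1}.\qquad∎$$

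**Proof of Lemma 4.2 (Bias Bound).** Averaging over the noise in $\nabla\tilde f$ and over $\tau$ turns the inner product in Algorithm 1 into $f(w_j)-f(w_{j-1})$. Averaging over $j$ then telescopes:
$$\mathbb E\hat v(z)=\frac n\rho\,\mathbb E\bigl[(f(w_J)-f(w_{-1}))\,u\bigr]=\frac n\rho\,\mathbb E[f(w_J)\,u].$$
The last step holds because $w_{-1}$ is independent of $u$ and $\mathbb Eu=0$. By Lemmas 3.1 and 4.1, the bias is at most
$$\frac n\rho\,\mathbb E\bigl|f(x,y_{2^J})-f(x,y^*(x))\bigr|\le\frac n\rho L_fR\,2^{-J/2}\le W2^{-J/2}.\qquad∎$$

**Proof of Lemma 4.3 (Second Moment Bound).** Use Lemma 4.1 and the triangle inequality in $L^2$. For $i\ge1$, passing through $(x,y^*(x))$ gives
$$\|d_i\|_{L^2}\le(1+\sqrt2)R\,2^{-i/2}.$$
For $i=0$, passing through $(z,y^*(z))$ and $(x,y^*(x))$ gives
$$\|d_0\|_{L^2}\le2R+(1+L_y)\rho.$$
At any point, $\mathbb E\|\nabla\tilde f\|^2\le L_f^2+\sigma^2$. Therefore
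$$\mathbb E\|\hat v(z)\|^2\le\frac{n^2}{\rho^2}(L_f^2+\sigma^2)\sum_{i=0}^J\frac{\mathbb E\|d_i\|^2}{p_i}\le W^2\sum_{i=0}^J\frac{2^{-i}}{p_i}\le2(J+1)W^2.\qquad∎$$

**Proof of Theorem 5.1 (Convergence with an Inexact Oracle).** Let $q_t=\Delta_t-\eta v_t-\Delta_{t+1}$ be the vector removed by clipping. If $q_t\ne0$, then $\|\Delta_{t+1}\|=D$ and $\|\Delta_t-\eta v_t\|=D+\|q_t\|$. So in all cases
$$\|\Delta_{t+1}\|^2+2D\|q_t\|\le\|\Delta_t-\eta v_t\|^2=\|\Delta_t\|^2-2\eta\langle v_t,\Delta_t\rangle+\eta^2\|v_t\|^2.\tag{6}$$
The point $z_t$ is uniform on the segment from $x_{t-1}$ to $x_t$. The fundamental theorem of calculus and the bias bound therefore give
$$\mathbb E\langle v_t,\Delta_t\rangle\ge\mathbb E[H(x_t)-H(x_{t-1})]-\beta D.$$
Take expectations in (6), sum over $t$ using $\Delta_1=0$, and divide by $2D\eta T$:
$$\frac1{\eta T}\sum_{t=1}^T\mathbb E\|q_t\|\le\frac{\Phi_H}{DT}+\beta+\frac{\eta G^2}{2D}.\tag{7}$$

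Now fix a block $I$. Summing the definition of $q_t$ over $I$ gives
$$\eta\Bigl\|\sum_{t\in I}v_t\Bigr\|\le2D+\sum_{t\in I}\|q_t\|.$$
Each error $v_t-\nabla H(z_t)$ is a vector of norm at most $\beta$ plus a martingale difference with second moment at most $G^2$. The average of these errors over $I$ thus has expected norm at most $\beta+G/\sqrt M$. Averaging over the blocks and using (7),
$$\mathbb E\Bigl\|\frac1M\sum_{t\in I}\nabla H(z_t)\Bigr\|\le\frac{2D}{\eta M}+\frac{\Phi_H}{DT}+\frac{\eta G^2}{2D}+\frac G{\sqrt M}+2\beta=\frac{\Phi_H}{rK}+\frac{7G}{2\sqrt M}+2\beta\le\epsilon+2\beta.$$
The points $z_t$ with $t\in I$ lie on a path of length at most $MD=r$. Each is therefore within $r$ of their mean $x_{\rm out}$, and the average on the left belongs to $\partial_rH(x_{\rm out})$. ∎

### A.2 Proofs of the Supplementary Statements

**Proof of Remark 5.2 (Unbounded Lower-Level Gradients).** Let $\kappa=C_g/\mu_g$, and take a point $y_0$ with $\|y_0-y^*(x_0)\|\le R_0$. Every upper-level point $x$ that is queried lies within $TD+\rho$ of $x_0$. Hence $\|y_0-y^*(x)\|\le R_1:=R_0+L_y(TD+\rho)$.

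We have $y^*=\Pi_x(y^*-\gamma\nabla_yg(x,y^*))$ for every $\gamma>0$. So a projected SGD step of size $\gamma\le\mu_g/C_g^2$ takes the mean squared error $e$ to at most
$$(1-2\gamma\mu_g+\gamma^2C_g^2)\,e+\gamma^2\sigma^2\le(1-\gamma\mu_g)\,e+\gamma^2\sigma^2 .$$
Starting from $y_0$, take $\lceil2\kappa^2\ln(1+R_1)\rceil$ steps of size $\mu_g/C_g^2$. This gives $e\le1+\sigma^2/C_g^2=R^2/(4\kappa^2)$. Use two such warm-ups, with fresh samples, in place of $\Pi_z(0)$ and $\Pi_x(0)$ in Algorithm 1.

In step 2, use the step size $2/(\mu_g\ell)$, where $\ell=t+2\kappa^2$. Then $e_t\le R^2/\ell$ by induction, because $(1-2/\ell)/\ell+1/\ell^2\le1/(\ell+1)$. So the conclusion of Lemma 4.1 holds, and $w_{-1}$ is still independent of $u$. The remaining proofs are unchanged, apart from the added cost of the warm-ups. ∎

**Proof of Theorem 6.1 (No Uniform Bound).** In both families at most one constraint is active at a time, so LICQ holds.

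*Family (4).* The second derivatives of $f$ and $g$ are bounded, as is $\nabla f$. The gradient of $g$ is bounded for $y\in[0,1]$. Also $\partial_{yy}g\ge\frac12$, and the noise variance is $c^2$. On the feasible set,
$$g=\tfrac12y^2-c\,(\phi(x)-\phi(\theta))\,y,\qquad\text{so}\qquad y^*(x)=c\max\{\phi(x)-\phi(\theta),0\}.$$
This map is Lipschitz, and $F(0)-\inf F\le25$.

Recall that $\theta\in[-1,0]$. For $x<\theta$ we have $F'(x)=\phi(x-1)\le-1/\sqrt2$. For $x>\theta$ we have
$$F'(x)=\phi(x-1)+24\,\omega(x)^{-3}\ge1/\sqrt2 .$$
Indeed, the second term exceeds $2$ on $[-1,2]$, and the first is at least $1/\sqrt2$ for $x\ge2$. Thus $\operatorname{dist}(0,\partial_\delta F(x))\ge1/\sqrt2$ unless $|x-\theta|\le\delta$. These intervals are disjoint for the two values of $\theta$.

The algorithm learns about $\theta$ only through $N$ samples of $\zeta$. The two laws of these samples have Kullback–Leibler divergence at most $9N\delta^2/2\le1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le1/2$. So for one value of $\theta$, the output misses its interval with probability at least $1/4$. The expected distance is then at least $1/(4\sqrt2)>1/6$.

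*Family (5).* Below, $C$ denotes absolute constants. The function $Q$ is homogeneous of degree two, is smooth away from the origin, and vanishes on a cone around the $y$-axis. Hence $\nabla Q$ is $C$-Lipschitz, $\|\nabla Q\|\le C|s|$ and $|Q|\le Cs^2$. Since $P$ vanishes for $|s|\ge Ca$, it follows that $\|\nabla P\|\le Ca$.

We have $|s(x)|\le1$, and $\nabla s=(I-\phi\phi^\top)\theta/\omega$ is $C$-Lipschitz with norm at most one. So $g=\frac12y^2-cQ(s(x),y)$ has a $C$-Lipschitz gradient, which is bounded for $|y|\le1$. The noise variance is at most $a^{-2}(Ca)^2=C^2$. Moreover $\partial_{yy}g\ge\frac12$, and $\partial_yg$ vanishes at $y=cs(x)$. Thus $y^*=cs$ is Lipschitz, $F=\omega+cs$, and $F(0)-\inf F\le c$.

Next, $\nabla F=\phi+c\theta/\omega-cs\phi/\omega$. Since $\|\phi\|^2+\omega^{-2}=1$,
$$\|\phi+c\theta/\omega\|^2=\|\phi\|^2+c^2/\omega^2+2cs/\omega\ge c^2-2c|s|.$$
So $|s(x)|\le c/8$ implies $\|\nabla F(x)\|\ge\frac{\sqrt3}2c-\frac{c^2}8\ge\frac c2$. As $\nabla F$ is $C$-Lipschitz, there is an absolute $\delta_0>0$ such that
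$$|s(x)|\le c/8\quad\Longrightarrow\quad\operatorname{dist}(0,\partial_{\delta_0}F(x))\ge c/4.\tag{8}$$

Draw $\theta$ uniformly. Consider a reference run of the algorithm in which each query to $g$ is answered with the gradient of $\frac12y^2$. Its queries and output are independent of $\theta$. By Hoeffding's inequality, each of these points has $|s(x)|\ge a$ with probability at most $2e^{-na^2/2}=2n^{-2}$.

When $|s(x)|<a$ and $\zeta=0$, the true oracle gives the reference answer, because $P=Q$ there. So with probability at least $1-Na^2-2(N+1)n^{-2}$, the true run equals the reference run and $|s(x_{\rm out})|<a$. For large $n$ and $N\le n/(16\ln n)$, this probability is at least $1/2$, and $a\le c/8$. By (8), some $\theta$ has expected distance at least $c/8$. Take $\epsilon_0=c/9$. ∎
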